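# Support-Only PAC-Bayesian Bounds for Few-Shot Identification of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a linear time-invariant (LTI) system is typically fitted on $S$ support transitions and then used on the $K$ query transitions that follow. The martingale PAC-Bayes bound of Huang and Michailidis (2026) controls the query risk, but it needs a uniform moment generating function (MGF) condition that fails in the Gaussian model. It also needs either the query data or an assumed alignment between query and support. We remove these requirements for nondegenerate sub-Gaussian martingale noise. The excess query risk is at most a fast-rate fit–KL term on the support, multiplied by an explicit transfer factor. For non-explosive systems of effective order $\nu$ and $S\gtrsim\Lambda$, this factor is of order
$$\Lambda\Big(1+\tfrac1\nu\sqrt{\Lambda K/S}\Big)^{O(\nu)},\qquad \Lambda=\nu^2+\mathrm{KL}+\log(1/\delta).$$
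The bound holds for all log-concave posteriors, including when $S$ is smaller than the state dimension $d$. A second version covers all posteriors, with $\nu=d$ and no KL term in $\Lambda$. Under Gaussian noise, both extend to every spectral radius. A lower bound shows that the displayed factor is optimal jointly in the order, the divergence, the confidence level and the horizon, up to the leading constant and the constant in the exponent.

## 1 Introduction

LTI models are often calibrated on a short stretch of data and then left to predict the same system as it evolves. A prior learned from related systems can make a short stretch sufficient. The user still needs to know, when calibration ends, how large the coming prediction error will be.

Temporal dependence makes this difficult. Near a unit root the states do not mix, and a direction that was quiet on the support can dominate the query. When $S<d$, the query also visits directions that the support never excited.

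Huang and Michailidis (2026) study this problem in their meta-learning framework, PBML-LTI. Their main theorem bounds the conditional risk on a time window by the empirical risk on the same window, with a gap of order $\sqrt{\mathrm{KL}/K}$ on a window of length $K$. To eliminate the empirical query risk, they assume that the query Gram matrix is at most $\gamma$ times the support Gram matrix. They justify this for strictly stable systems after a burn-in, or under assumed bounds on the states and their excitation. For $S<d$ the constant $\gamma$ is infinite, and their regularized substitute involves the unknown estimation error.

We show that the dynamics themselves force the required transfer. A linear functional of the state can be extrapolated by a scalar filter of small norm, obtained from a spectral factorization. The same factorization shows that the support energy of that functional dominates the extrapolation error, except with exponentially small probability. This probability is small enough to survive a PAC-Bayes change of measure.

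The paper makes three contributions.

- We prove a fast-rate PAC-Bayes bound on the query risk that uses no query data, alignment hypothesis, mixing or uniform MGF condition (Theorem 3).
- We bound the alignment constant $\gamma$ with no dependence on the norm of the transition matrix, the conditioning of its Jordan basis or the initial state (Theorem 2).
- We prove a matching lower bound on the transfer factor for non-explosive systems at every query horizon (Theorem 4).

## 2 Related Work

**PAC-Bayes bounds under dependence.** Martingale PAC-Bayes inequalities were developed by Seldin et al. (2012), Haddouche and Guedj (2023) and Chugg et al. (2023). Like the theorem of Huang and Michailidis (2026), they concern the observed window. Eringis et al. (2023) and Petreczky et al. (2026) bound the risk of dynamical predictors on unseen data, at rate $S^{-1/2}$ up to logarithms. They require a stable system in steady state. Kuznetsov and Mohri (2018) allow nonstationarity at the price of a discrepancy term, which need not vanish.

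**Identification and prediction without mixing.** Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) bound the parameter error of least squares. Tu et al. (2022) bound its risk on fresh trajectories, assuming diagonalizable dynamics when few trajectories are available. Ing et al. (2009, 2010) give asymptotic forecast errors for unit-root autoregressions. Ghai et al. (2020) prove regret bounds by writing the current state as a small combination of past states. We use that idea too. Their bounds depend on the Jordan conditioning and the initial state, and their stochastic bound is exponential in the Jordan block size.

**Extrapolation inequalities.** The closest deterministic result is due to R. Zhang (2026). Answering a question of Chen and Price (2019), it shows that sparse Fourier sums grow at most at the Chebyshev rate outside an observation interval. Our Theorem 1 establishes growth of this type for sequences driven by martingale noise, and it quantifies the dependence on the failure probability.

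**Borrowed techniques.** Proposition 1 is a standard fast-rate argument (T. Zhang, 2006). PAC-Bayes control of empirical quadratic forms appears in Oliveira (2016) and Mourtada (2022). Ziemann (2023) studies lower tails of causal Gaussian processes through Laplace transforms. Lemma 2 is a quantitative Szegő theorem based on the classical Toeplitz–Hankel identity (Böttcher and Silbermann, 1999). Lemma 4 adapts Halász's polynomial construction from power sum theory (see Turán, 1984).

## 3 Problem Formulation

Consider a new task with dynamics
$$x_{t+1}=A_\star x_t+w_{t+1},\qquad x_t\in\mathbb R^d,$$
and let $\mathcal F_t=\sigma(x_0,w_1,\dots,w_t)$. The prior $P$ on transition matrices is fixed before this trajectory is drawn. It may have been learned from other tasks in any way. Define
$$X=[x_0,\dots,x_{S-1}],\qquad Y=[x_1,\dots,x_S],\qquad X_{\rm qry}=[x_S,\dots,x_{S+K-1}],$$
and put $\widehat\Sigma_{\rm sup}=XX^\top/S$ and $\widehat\Sigma_{\rm qry}=X_{\rm qry}X_{\rm qry}^\top/K$.

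For a posterior $Q$, the support fit is $\widehat R(Q)=S^{-1}\mathbb E_{A\sim Q}\|Y-AX\|_F^2$. The excess risks are
$$\mathcal E_{\rm sup}(Q)=\tfrac1S\,\mathbb E_Q\|(A-A_\star)X\|_F^2,\qquad \mathcal E_{\rm qry}(Q)=\tfrac1K\,\mathbb E_Q\|(A-A_\star)X_{\rm qry}\|_F^2.$$
Thus $\mathcal E_{\rm qry}(Q)$ is the support–query predictive risk of Huang and Michailidis minus its value at $A_\star$.

**Assumption 1 (Nondegenerate Martingale Noise).** There are $\sigma_w>0$ and $\alpha\in(0,1]$ such that, for all $t$ and $u\in\mathbb R^d$,
$$\mathbb E[e^{\langle u,w_{t+1}\rangle}\mid\mathcal F_t]\le e^{\sigma_w^2\|u\|^2/2},\qquad \mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]\succeq\alpha\sigma_w^2I.$$

This assumption is in force throughout. The covariance lower bound is our one addition to their noise model, and Section 5.2 shows that it cannot be dropped. By the *Gaussian case* we mean that the $w_t$ are also i.i.d. Gaussian and independent of $x_0$.

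**Assumption 2 (Effective Order).** For an integer $\nu\ge1$ and numbers $\rho\ge1$ and $B\ge0$, we have $A_\star^t=F_t+E_t$ for all $t\ge0$, where $\sum_t\|E_t\|\le B$ and
$$F_{t+\nu}+a_1F_{t+\nu-1}+\dots+a_\nu F_t=0.$$
The $a_j$ are real scalars, and the characteristic roots have modulus at most $\rho$. If $B>0$, we also require $\mathbb Ee^{\langle u,x_0\rangle}\le e^{\sigma_w^2\|u\|^2/2}$ for all $u$. If $B=0$, then $x_0$ is arbitrary.

By Cayley–Hamilton, every system satisfies Assumption 2 with $\nu=d$, $B=0$ and $\rho=\max\{1,\rho(A_\star)\}$, where $\rho(A_\star)$ is the spectral radius. Often $\nu$ can be much smaller. If $A_\star$ has $\nu$ slow eigenvalues and $\Pi$ is the spectral projector onto the remaining stable modes, one can take $E_t=A_\star^t\Pi$.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We call $(\nu,\Lambda)$ *admissible* if $S\ge C\nu$ and, outside the Gaussian case, $\Lambda\le cS$. The *transfer factor* is
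$$\Gamma_\nu(\Lambda)=C\Lambda\,e^{C\Lambda/S}\rho^{2K}\Big(1+\frac1\nu\sqrt{\frac{\Lambda K}{S}}\Big)^{C\nu}.\tag{1}$$

## 4 Support-Only PAC-Bayesian Analysis

### 4.1 In-Trajectory Risk Without Uniform MGF Control

Huang and Michailidis require the centered Gaussian log-loss $d_t(A)$ to have a conditional MGF bounded uniformly in $A$. For $N(0,\sigma^2I)$ noise, however, Gaussian integration gives
$$\log\mathbb E[e^{\lambda d_t(A)}\mid\mathcal F_{t-1}]=\frac d2\big(\lambda-\log(1+\lambda)\big)+\frac{\lambda^2\|(A-A_\star)x_{t-1}\|^2}{2(1+\lambda)\sigma^2}.$$
Whenever $x_{t-1}\ne0$, this is unbounded on the support of a matrix-normal prior. We avoid the condition by working with the excess fit–KL term
$$\mathcal B(Q)=\widehat R(Q)-\widehat R(A_\star)+\frac{4\sigma_w^2}{S}\Big(\mathrm{KL}(Q\|P)+\log\frac2\delta\Big),\qquad\delta\in(0,1).$$

**Proposition 1 (In-Trajectory Bound).** *With probability at least $1-\delta/2$, every $Q$ satisfies $\mathcal E_{\rm sup}(Q)\le2\mathcal B(Q)$.* (Proof: Appendix A.1.)

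### 4.2 From Support Fit to Query Risk

Two transfer results lead to the main theorem. The first concerns one fixed error matrix, and the second holds for all error matrices at once.

**Theorem 1 (Transfer for a Fixed Predictor).** *Under Assumption 2, let $\Lambda\ge\nu^2+\nu S\log\rho$ with $(\nu,\Lambda)$ admissible. For every deterministic matrix $\Delta$ with $d$ columns, with probability at least $1-Ce^{-\Lambda}$,*
$$\tfrac1K\|\Delta X_{\rm qry}\|_F^2\le(1+B^2)\,\Gamma_\nu(\Lambda)\,\tfrac1S\|\Delta X\|_F^2.\tag{2}$$
(Proof: Appendix A.3.)

**Theorem 2 (Unconditional Excitation Alignment).** *Let $A_\star$ and $x_0$ be arbitrary. Put $\rho=\max\{1,\rho(A_\star)\}$ and $\Lambda_d=d^2+dS\log\rho+\log(1/\delta)$. If $(d,\Lambda_d)$ is admissible, then with probability at least $1-\delta$,*
$$\widehat\Sigma_{\rm qry}\preceq\Gamma_d(\Lambda_d)\,\widehat\Sigma_{\rm sup}.$$
(Proof: Appendix A.4.)

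Let $P_i$ and $Q_i$ be the laws of the $i$-th row of $A$ under $P$ and $Q$. Define
$$\Lambda(Q)=\nu^2+\nu S\log\rho+\log\tfrac1\delta+\min\Big\{\mathrm{KL}(Q\|P),\ \max_i\mathrm{KL}(Q_i\|P_i)+\log d\Big\}.$$

**Theorem 3 (Support-Only Martingale PAC-Bayes Bound).** *Let $P$ be any prior.*

*(a) In the setting of Theorem 2, with probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\mathcal E_{\rm qry}(Q)\le\Gamma_d(\Lambda_d)\,\mathcal B(Q).$$

*(b) Under Assumption 2, with probability at least $1-\delta$, every log-concave posterior $Q$ with $(\nu,\Lambda(Q))$ admissible satisfies*
$$\mathcal E_{\rm qry}(Q)\le(1+B^2)\,\Gamma_\nu\big(\Lambda(Q)\big)\,\mathcal B(Q).$$
(Proof: Appendix A.5.)

Log-concave posteriors include all Gaussians and all point masses. Under the controlled-growth assumption of Huang and Michailidis, $\rho\le1+c_\rho/(S+K)$. Then $S\log\rho\le c_\rho$ and $\rho^{2K}\le e^{2c_\rho}$, so $\rho$ affects only the constants.

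Part (b) permits $S<d$, where the alignment constant is infinite. This is possible because the unexcited subspace is random. A log-concave posterior that hides its error in that subspace must be far from the prior in KL divergence.

### 4.3 Consequences for the Matrix-Normal Posterior

Given the parameters in the assumptions, the only unobserved quantity in Theorem 3 is the noise energy $\widehat R(A_\star)$. Replacing it by the smaller quantity $\min_A\widehat R(A)$ makes the bound computable from the support. If the conditional noise covariance is a known matrix $\Sigma_w$, one can instead use $\operatorname{tr}\Sigma_w-6\sigma_w^2d\sqrt{\log(1/\delta)/S}$, at an additional failure probability $\delta$ (Appendix A.1).

For the conjugate posterior of PBML-LTI, the bound can also be expressed through the quality of the learned prior.

**Corollary 1 (PBML-LTI).** *Let $P=\mathcal{MN}(W,I_d,V)$, and let $Q$ be the conjugate posterior with working variance $\sigma^2\ge2\sigma_w^2$. On the event of Theorem 3(b), if $(\nu,\Lambda(Q))$ is admissible, then*
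$$\mathcal E_{\rm qry}(Q)\le(1+B^2)\Gamma_\nu(\Lambda(Q))\,\frac{\sigma^2}{S}\Big[\|(A_\star-W)V^{-1/2}\|_F^2+d\log\det\Big(I+\frac{VXX^\top}{\sigma^2}\Big)+2\log\frac2\delta\Big].$$
*The same bound holds for the excess query risk of the posterior mean.* (Proof: Appendix A.5.)

### 4.4 Optimality of the Transfer Factor

**Theorem 4 (Matching Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $\nu\ge3$ and $N,K\ge1$ be integers, let $\delta\le e^{-14}$, and suppose $\Lambda:=\nu^2+\log N+\log(1/\delta)\le cS$. Then there exist*

- *a system of dimension $d=N\nu$ with $x_0=0$, standard Gaussian noise, $\|A_\star\|\le2$ and $(A_\star-I)^\nu=0$;*
- *a prior $P$ and a point-mass posterior $Q$, computed from the support, with $\mathrm{KL}(Q\|P)=\log N$,*

*such that, with probability greater than $\delta$,*
$$\mathcal E_{\rm qry}(Q)\ge c\Lambda\Big(1+\frac1\nu\sqrt{\frac{\Lambda K}{S}}\Big)^{c\nu}\max\{\mathcal B(Q),\mathcal E_{\rm sup}(Q)\}>0.$$
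(Proof: Appendix A.6.)

This system satisfies Assumption 2 with $\rho=1$ and $B=0$, so the lower bound matches Theorem 3(b). Taking $N=1$ matches Theorems 2 and 3(a).

## 5 Discussion

### 5.1 Dependence on the Query Horizon

For $\rho=1$ and $\Lambda\le cS$, the worst-case factor has three regimes.

| Query horizon | Transfer factor |
|---|---|
| $K\le S/\Lambda$ | of order $\Lambda$ |
| $S/\Lambda\le K\le\nu^2S/\Lambda$ | of order $\Lambda\exp(\Theta(\sqrt{\Lambda K/S}))$ |
| $K\ge\nu^2S/\Lambda$ | polynomial in $K$, of degree $\Theta(\nu)$ |

At a fixed small $\delta$, the worst-case alignment constant of a non-explosive system is therefore of order $d^2$ for $K\le S/d^2$. It reaches $e^{\Theta(d)}$ at $K=S$.

### 5.2 Scope of the Assumptions

Some noise excitation is necessary. If $x_0=0$ and $w_t=0$ for $t<S$, then $X=0$. For $P=Q$ a point mass at $A$, the term $\mathcal B(Q)$ does not depend on $A$, while $\mathcal E_{\rm qry}(Q)$ is unbounded in $A$ once $w_S\ne0$. Noise with an atom at zero produces this event with probability $e^{-O(S)}$. This explains the restriction $\Lambda\le cS$ outside the Gaussian case.

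Our constants are not optimized, and we do not claim sharpness in $\rho$ or $B$. For a rapidly mixing system with long support and query windows, the bound $\gamma\le3$ noted by Huang and Michailidis is smaller than the worst-case factor (1).

## 6 Conclusion

The support fit and the divergence from the prior control the future risk of an LTI predictor, without an alignment hypothesis and even when $S<d$. For non-explosive systems we determined the worst-case cost of this transfer in the order, divergence, confidence level and horizon. The results hold for any learned prior. They do not address how quickly that prior improves with the number of training tasks.

## A Technical Appendix

Rescale the states so that $\sigma_w=1$, and write $w_0=x_0$. Since $1+Mx\le(1+x)^M$ for $M\ge1$ and $x\ge0$, multiplying $\Lambda$ by a constant changes only the constants in (1) and in admissibility. We use two elementary facts.

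**(F1)** Suppose $\xi\in\mathbb R^n$ is $s$-sub-Gaussian, meaning $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. Integrating over a Gaussian $v$ gives $\mathbb Ee^{\|\xi\|^2/(4s^2)}\le2^{n/2}$. By Jensen's and Markov's inequalities, any fixed convex combination of squared norms of such vectors is at most $s^2(2n+4\Lambda)$ with probability at least $1-e^{-\Lambda}$. No independence is needed.

**(F2)** Attach fixed nonnegative weights summing to one to events of probability at most $\varepsilon$. By Markov's inequality, with probability at least $1-2\varepsilon$ the events that occur have total weight at most $1/2$.

### A.1 Proof of Proposition 1

For $\Delta=A-A_\star$, put
$$Z(A)=\tfrac12\|\Delta X\|_F^2-S\big(\widehat R(A)-\widehat R(A_\star)\big)=\sum_{t<S}\Big(2\langle\Delta x_t,w_{t+1}\rangle-\tfrac12\|\Delta x_t\|^2\Big).$$
Successive conditioning gives $\mathbb Ee^{Z(A)/4}\le1$. Hence $\mathbb E_Pe^{Z/4}\le2/\delta$ with probability at least $1-\delta/2$. On this event the Donsker–Varadhan inequality gives $\mathbb E_QZ\le4(\mathrm{KL}(Q\|P)+\log(2/\delta))$ for every $Q$. Rearranging proves the claim. ∎

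We also record a lower-tail estimate. A $1$-sub-Gaussian scalar has fourth moment at most $16$. For deterministic $\Pi\succeq0$ and $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ therefore gives
$$\mathbb E[e^{-\lambda w_t^\top\Pi w_t}\mid\mathcal F_{t-1}]\le\exp\big(-\lambda\,\mathbb E[w_t^\top\Pi w_t\mid\mathcal F_{t-1}]+8\lambda^2(\operatorname{tr}\Pi)^2\big).\tag{3}$$
With $\Pi=I$, a Chernoff bound yields the estimate of $\widehat R(A_\star)$ used in Section 4.3.

### A.2 Spectral Factorization Lemmas

For a power series $\phi=\sum_{t\ge0}\phi_tz^t$ with scalar or row-vector coefficients, let $T_n(\phi)=(\phi_{t-s})_{0\le t,s<n}$ be its lower triangular Toeplitz matrix. Write $\|\phi\|_2^2=\sum_t\|\phi_t\|^2$. For scalar $\phi$ we have $T_n(\phi\psi)=T_n(\phi)T_n(\psi)$ and $\|T_n(\phi)\|\le\sup_{|z|<1}|\phi(z)|$. Conjugation by $\operatorname{diag}(\theta^t)$ gives
$$\|T_n(\phi)\|\le\theta^{-n}\|T_n(\phi(\theta\,\cdot))\|,\qquad0<\theta\le1.\tag{4}$$
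Integrals without limits are averages over the unit circle.

**Lemma 1.** *Let $J>0$, and let $\phi$ be analytic in the unit disk with*
$$|\phi(z)|\le e^J\Big(1+\frac J\nu\cdot\frac{1+|z|}{1-|z|}\Big)^{3\nu}.\tag{5}$$
*Then $\|T_n(\phi)\|\le e^{4J}(1+\sqrt{nJ}/\nu)^{10\nu}$.*

*Proof.* Put $x=\sqrt{nJ}/\nu$ and $\epsilon=\nu x/(n(1+x))$, so that $J/(\nu\epsilon)=x(1+x)$. For $|z|\le e^{-\epsilon}$ we have $(1+|z|)/(1-|z|)\le1+2/\epsilon$. Hence
$$|\phi(z)|\le e^J(1+J/\nu)^{3\nu}\big(1+2x(1+x)\big)^{3\nu}\le e^{4J}(1+x)^{9\nu}.$$
Apply (4) with $\theta=e^{-\epsilon}$, and use $e^{n\epsilon}\le(1+x)^\nu$. ∎

Fix $u$ such that $f(z)=\sum_tu^\top F_tz^t$ is nonzero. By Assumption 2, $f=g/a$ in lowest terms. Here $g$ is a row of real polynomials of degree less than $\nu$, and $a(z)=\prod_{j\le\nu}(1-\lambda_jz)$ is real with $|\lambda_j|\le\rho$. Some $\lambda_j$ may be zero.

The Fejér–Riesz theorem states that a nonzero, nonnegative, even trigonometric polynomial equals $|m|^2$ for a real polynomial $m$ of the same degree, with $m(0)>0$ and no zeros in the open disk. Apply it to $|a|^2+\|g\|^2$, which is strictly positive on the circle. This gives $m(z)=m(0)\prod_{j\le\nu}(1-\zeta_jz)$ with $|\zeta_j|<1$. Define
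$$b=\frac am,\qquad J=2\log m(0)=\int\log(|a|^2+\|g\|^2)>0,\qquad D_n=\log\det\big(I+T_n(f)T_n(f)^\top\big),$$
with $D_0=0$. The row $\Theta=(b,bf)=(a,g)/m$ has norm one on the circle. Consequently
$$|b|\le1\text{ on the disk},\qquad b(0)=e^{-J/2},\qquad\|bf\|_2^2\le1-e^{-J}\le J.\tag{6}$$

**Lemma 2.** *For every $n\ge1$:*

*(i) $\|T_n(1/b)\|\le\rho^ne^{4J}(1+\sqrt{nJ}/\nu)^{10\nu}$.*

*(ii) $D_n-D_{n-1}\le J$.*

*(iii) If $n\ge48\nu$, $J\ge12\nu\log\rho$ and $nJ\ge(120\nu)^2$, then $D_n\ge nJ/2$.*

*Proof.* (i) In the open disk, write $-\frac1{3\nu}\log b(z/\rho)=\xi(z)+i\eta(z)$ with $\eta(0)=0$. By (6), $\xi\ge0$ and $\xi(0)=J/(6\nu)$. Each of the $2\nu$ linear factors of $b(z/\rho)$ has positive real part, so $|\eta|\le\pi/3$.

Thus $\operatorname{Re}\sinh(\xi+i\eta)=\sinh\xi\cos\eta$ is a nonnegative harmonic function and is at least $\frac12\sinh\xi$. Harnack's inequality gives
$$e^{\xi(z)}\le1+2\sinh\xi(z)\le1+4\,\frac{1+|z|}{1-|z|}\sinh\frac J{6\nu}\le e^{J/(6\nu)}\Big(1+\frac J\nu\cdot\frac{1+|z|}{1-|z|}\Big).$$
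Hence $1/b(z/\rho)$ satisfies (5). Lemma 1 and (4) with $\theta=1/\rho$ prove (i).

(ii) Let
$$M_n=T_n(\Theta)T_n(\Theta)^\top=T_n(b)\big(I+T_n(f)T_n(f)^\top\big)T_n(b)^\top.$$
Then $\det M_n=e^{D_n-nJ}$. Since $\Theta$ has norm one on the circle, $\sum_k\Theta_{k+i}\Theta_k^\top=\mathbf 1_{i=0}$. It follows that $M_n=I-HH^\top$, where $H=(\Theta_{i+j})_{0\le i<n,\,j\ge1}$. The matrix $M_{n-1}$ is the leading principal submatrix of $M_n\preceq I$. A Schur complement gives $\det M_n\le\det M_{n-1}$, which is (ii).

(iii) Because $m\Theta$ is a polynomial of degree at most $\nu$, each row $i\ge\nu$ of $H$ is a combination of the preceding $\nu$ rows. So at most $\nu$ eigenvalues of $M_n$ differ from one. Each is at least $\|T_n(1/b)\|^{-2}$, since $M_n\succeq T_n(b)T_n(b)^\top$. By (i),
$$D_n\ge nJ-2\nu n\log\rho-8\nu J-20\nu\sqrt{nJ}.$$
Each subtracted term is at most $nJ/6$. ∎

**Lemma 3.** *Let $y=y^0+T_n(f)w$, where $w=(w_1,\dots,w_n)$ and $y^0$ is $\mathcal F_0$-measurable. Suppose that $J\le\log2$ or that we are in the Gaussian case. Then, with probability at least $1-2e^{-\Lambda}$,*
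$$\|y\|^2\ge\frac\alpha2D_n-\frac{20\Lambda}\alpha.$$

*Proof.* In the Gaussian case, integration gives $\mathbb Ee^{-\|y\|^2/(2\alpha)}\le e^{-D_n/2}$, and Markov's inequality suffices.

Otherwise, put $T=T_n(f)$ and factor $I+T^\top T=U^\top U$ with $U$ block lower triangular. The trailing principal submatrix of $I+T^\top T$ starting at block $t$ is $I+T_{n-t+1}(f)^\top T_{n-t+1}(f)$. The matrix $U_{tt}^\top U_{tt}$ is the Schur complement onto its first block. Therefore $\Pi_t:=U_{tt}^\top U_{tt}-I\succeq0$, and Lemma 2(ii) gives
$$1+\operatorname{tr}\Pi_t\le\det(I+\Pi_t)=e^{D_{n-t+1}-D_{n-t}}\le2,\qquad\sum_t\operatorname{tr}\Pi_t\ge D_n.$$

Completing the square gives $\|w\|^2+\|y\|^2\ge\|Uw+U^{-\top}T^\top y^0\|^2$. Block $t$ of the vector on the right is $U_{tt}w_t+\mu_t$, with $\mu_t$ measurable with respect to $\mathcal F_{t-1}$. Thus
$$\|y\|^2\ge\sum_tw_t^\top\Pi_tw_t+\sum_t\big(2\mu_t^\top U_{tt}w_t+\|\mu_t\|^2\big).$$

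Apply (3) with $\lambda=\alpha/16$, using $\operatorname{tr}\Pi_t\le1$. The first sum is at least $\frac\alpha2D_n-16\Lambda/\alpha$ with probability at least $1-e^{-\Lambda}$. Since $\|U_{tt}\|^2\le2$, each term $Z_t$ of the second sum satisfies $\mathbb E[e^{-Z_t/4}\mid\mathcal F_{t-1}]\le1$. That sum is therefore at least $-4\Lambda$ with probability at least $1-e^{-\Lambda}$. ∎

The next lemma modifies $b$ so that it erases the initial state within $S$ steps.

**Lemma 4.** *Suppose $S\ge2\nu$ and $J\ge C\nu^2/S$. There is a real polynomial $p$ with $p(0)\neq0$ such that $pf$ is a polynomial of degree less than $S$, and*
$$\|pf\|_2^2\le J,\qquad\sum_{j\ge1}p_j^2\le5J,\qquad\|T_K(1/p)\|\le\rho^Ke^{8J}\big(1+\sqrt{KJ}/\nu\big)^{20\nu}.$$

*Proof.* Put $\ell=\lfloor S/\nu\rfloor$. Let $h$ be the Fejér–Riesz factor of
$$|h(e^{i\omega})|^2=1-\Big(\frac{\sin(\ell\omega/2)}{\ell\sin(\omega/2)}\Big)^2.$$
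Then $\deg h<\ell$, $h(1)=0$ and $|h|\le1$. For $|\omega|\le\pi$ we have $|h|^2\ge c\min\{1,\ell^2\omega^2\}$ and $1-|h|^2\le\pi^2/(\ell\omega)^2$. Hence $\int(|h|^{-1/2}-1)\le C/\ell\le J/\nu$.

The function $\log|h|$ is the Poisson integral of its boundary values. Jensen's inequality therefore gives
$$|h(z)|^{-1/2}\le1+\frac J\nu\cdot\frac{1+|z|}{1-|z|}.$$
So the real polynomial $q(z)=\prod_{j\le\nu}h(\zeta_jz)$ has $|q|\le1$ and $|q(0)|\ge e^{-2J}$, and $1/q$ satisfies (5). Also $m$ divides $q$, because $h(1)=0$, and $\deg(q/m)\le\nu(\ell-1)$.

Take $p=bq=a\cdot(q/m)$. Then $pf=g\cdot(q/m)$ has degree less than $\nu\ell\le S$. By (6), $\|pf\|_2^2\le J$ and $\sum_{j\ge1}p_j^2\le1-e^{-5J}\le5J$. Lemmas 1 and 2(i) give the last bound. ∎

### A.3 Proof of Theorem 1

Split $x_t=x_t^F+x_t^E$, where $x_t^F=\sum_{s=0}^tF_{t-s}w_s$. Split $X$ and $X_{\rm qry}$ accordingly.

**Step 1: one row of the recurrent part.** Put $n=S-1$ and fix a large constant $C_0$. Take $u$ with $f\ne0$. As $u$ is multiplied by a positive scalar, $J$ increases continuously from $\int\log|a|^2\le2\nu\log\rho$ to infinity. We may therefore normalize $u$ so that
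$$J=C_0\Lambda/n.\tag{7}$$
By admissibility and the lower bound on $\Lambda$, Lemmas 2(iii), 3 and 4 all apply.

Let $y_t=u^\top x_t^F$, $y_{\rm sup}=(y_0,\dots,y_{S-1})$ and $y_{\rm qry}=(y_S,\dots,y_{S+K-1})$. With probability at least $1-2e^{-\Lambda}$,
$$\|y_{\rm sup}\|^2\ge\tfrac14\alpha C_0\Lambda-20\Lambda/\alpha\ge\Lambda.\tag{8}$$

With $p$ from Lemma 4, define
$$r_t=\sum_{j=0}^tp_jy_{t-j}=\sum_{s=0}^t(pf)_{t-s}w_s.$$
For $t\ge S$ the coefficient of $w_0$ vanishes, so $r_t$ is $\sqrt J$-sub-Gaussian. Moreover,
$$r_{\rm qry}=T_K(p)y_{\rm qry}+H_py_{\rm sup},\qquad H_p=(p_{S+j-t})_{0\le j<K,\,0\le t<S},$$
and $\|H_p\|_F^2\le5KJ$. Solving for $y_{\rm qry}$ gives, on every path,
$$\tfrac1K\|y_{\rm qry}\|^2\le2\rho^{2K}e^{16J}\big(1+\sqrt{KJ}/\nu\big)^{40\nu}\Big(\tfrac1K\|r_{\rm qry}\|^2+5J\|y_{\rm sup}\|^2\Big).\tag{9}$$

**Step 2: all rows of the recurrent part.** Rows of $\Delta$ with $f=0$ contribute nothing to $\Delta x_t^F$. Write the others as $\sqrt{s_i}\,u_i^\top$, with each $u_i$ normalized by (7). By homogeneity, assume $\sum_is_i=1$. By (8), (F2) and (F1), with probability at least $1-5e^{-\Lambda}$,
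$$\|\Delta X^F\|_F^2\ge\Lambda/2,\qquad\sum_i\frac{s_i}K\|r_{i,\rm qry}\|^2\le6J\Lambda.$$
Sum (9) with weights $s_i$ and use (7). This gives
$$\tfrac1K\|\Delta X_{\rm qry}^F\|_F^2\le\Gamma_\nu(\Lambda)\,\tfrac1S\|\Delta X^F\|_F^2,\tag{10}$$
which proves the theorem when $B=0$.

**Step 3: the summable part.** Let $B>0$. We claim that every unit vector $u$ satisfies
$$\|u^\top X\|^2\ge cSe^{-C\Lambda/S}\quad\text{with probability at least }1-e^{-\Lambda}.\tag{11}$$

Given $\mathcal F_{t-1}$, let $\mu$ be the mean of $u^\top x_t$. Its second moment is at least $\mu^2+\alpha$, and its fourth moment is at most $8(\mu^4+16)$. By the Paley–Zygmund inequality, $(u^\top x_t)^2\ge\alpha/2$ with conditional probability at least $\alpha^2/512$. Azuma's inequality proves (11) when $\Lambda\le cS$.

In the Gaussian case, $(u^\top x_t)_{1\le t\le n}$ has density at most $(2\pi\alpha)^{-n/2}$. Its squared norm is thus below $\varepsilon n$ with probability at most $(e\varepsilon/\alpha)^{n/2}$. This proves (11) for every $\Lambda$.

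The stacked vector $(w_0,\dots,w_{S+K-1})$ is $1$-sub-Gaussian, and convolution with $(u^\top E_t)_t$ has norm at most $B$. Hence $u^\top X^E$ and $u^\top X_{\rm qry}^E$ are $B$-sub-Gaussian. Normalize $\|\Delta\|_F=1$, and apply (F1) and (F2) with the squared row norms as weights. With probability at least $1-4e^{-\Lambda}$,
$$\tfrac1S\|\Delta X\|_F^2\ge ce^{-C\Lambda/S},\qquad\tfrac1S\|\Delta X^E\|_F^2\le B^2(2+4\Lambda/S),\qquad\tfrac1K\|\Delta X_{\rm qry}^E\|_F^2\le6B^2\Lambda.$$
It follows that
$$\|\Delta X^F\|_F^2\le C(1+B^2)e^{C\Lambda/S}\|\Delta X\|_F^2,\qquad\tfrac1K\|\Delta X_{\rm qry}^E\|_F^2\le CB^2\Lambda e^{C\Lambda/S}\,\tfrac1S\|\Delta X\|_F^2.$$
Together with (10), these inequalities prove (2). ∎

### A.4 Proof of Theorem 2

Condition on $x_0$. Take $\nu=d$, $F_t=A_\star^t$ and $\Lambda=C'\Lambda_d$, with $C'$ chosen below. Let $G=XX^\top$ and $\tilde x_t=x_t-A_\star^tx_0$. Define the deterministic matrices
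$$G_0=\sum_{t<S}A_\star^tx_0x_0^\top(A_\star^t)^\top,\qquad G_1=\sum_{t<S}\sum_{i<t}A_\star^i(A_\star^i)^\top,\qquad\bar G=G_0+G_1\succ0.$$

By (F1), $\sum_{t<S}\|\bar G^{-1/2}\tilde x_t\|^2\le6\Lambda d$ with probability at least $1-e^{-\Lambda}$. On this event $G\preceq14d\Lambda\bar G$.

Next fix $u$, normalized by (7). By (6),
$$u^\top G_1u=\|T_n(f)\|_F^2\le\|T_n(1/b)\|^2\,nJ=C_0\Lambda\|T_n(1/b)\|^2.$$
By (8) and (F1), with probability at least $1-3e^{-\Lambda}$,
$$u^\top Gu\ge\Lambda,\qquad u^\top G_0u\le2u^\top Gu+2\sum_{t<S}(u^\top\tilde x_t)^2\le2u^\top Gu+12\Lambda\,u^\top G_1u.$$

Set $L=C(S\log\rho+\Lambda/S+\sqrt\Lambda)$, where $C$ does not depend on $C'$. Write $\|u\|_G^2=u^\top Gu$. By Lemma 2(i), we have shown that
$$G\preceq e^{2L}\bar G\qquad\text{and, for each fixed }u,\qquad\|u\|_G\ge e^{-L}\|u\|_{\bar G}.\tag{12}$$
Each statement fails with probability at most $3e^{-\Lambda}$.

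Take an $(e^{-2L}/3)$-net of the unit sphere of $\|\cdot\|_{\bar G}$ with at most $(9e^{2L})^d$ points. This number is at most $e^{\Lambda/2}$ when $C'$ and $S/d$ are large enough. With probability at least $1-Ce^{-\Lambda/2}\ge1-\delta$, both (12) and Theorem 1 hold at every net point.

Let $u$ lie on the sphere and let $v$ be its nearest net point. Then $\|u-v\|_G\le e^{-L}/3\le\|v\|_G/3$. Hence $G\succ0$, $\|v\|_G\le\frac32\|u\|_G$ and $\|u-v\|_G\le\frac12\|u\|_G$.

Let $M$ be the maximum of $\|u\|_{\widehat\Sigma_{\rm qry}}/\|u\|_{\widehat\Sigma_{\rm sup}}$. At a maximizer, the triangle inequality gives $M\le\frac32\Gamma_d(\Lambda)^{1/2}+\frac12M$. Thus $M^2\le9\Gamma_d(\Lambda)$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Part (a) follows from Proposition 1 and Theorem 2 at level $\delta/2$.

For part (b), we use Borell's lemma (Borell, 1974). If $\mu$ is a log-concave probability measure, $\mathsf n$ is a seminorm and $\mu(\mathsf n\le t)\ge3/4$, then $\mu(\mathsf n>st)\le3^{-(s+1)/2}$ for $s\ge1$. In particular, $\mathbb E_\mu\mathsf n^2\le Ct^2$.

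For each integer $\Lambda$ allowed in Theorem 1, let $\mathcal A_\Lambda$ be the random set of matrices $A$ for which (2) fails with $\Delta=A-A_\star$. Fubini's theorem gives $\mathbb E\,P(\mathcal A_\Lambda)\le Ce^{-\Lambda}$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
$$P(\mathcal A_\Lambda)\le e^{-\Lambda/2}\quad\text{for all such integers }\Lambda\ge C\log(2/\delta).$$

On this event, take a log-concave $Q$ and such an integer with $\Lambda\ge16(\mathrm{KL}(Q\|P)+1)$. Data processing gives
$$Q(\mathcal A_\Lambda)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\Lambda/2}\le\frac18.$$
By Markov's inequality, $S^{-1}\|\Delta X\|_F^2\le8\mathcal E_{\rm sup}(Q)$ with $Q$-probability at least $7/8$. So, with $Q$-probability at least $3/4$,
$$\tfrac1K\|\Delta X_{\rm qry}\|_F^2\le8(1+B^2)\Gamma_\nu(\Lambda)\,\mathcal E_{\rm sup}(Q).$$
Borell's lemma, applied to the law of $\Delta$, yields
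$$\mathcal E_{\rm qry}(Q)\le C(1+B^2)\Gamma_\nu(\Lambda)\,\mathcal E_{\rm sup}(Q).\tag{13}$$

The marginals $Q_i$ are also log-concave. Repeat the argument for each row at level $\delta/(4d)$ and sum over the rows. This gives (13) with $\max_i\mathrm{KL}(Q_i\|P_i)+\log d$ in place of $\mathrm{KL}(Q\|P)$ in the choice of $\Lambda$, up to constants. The better of the two choices has $\Lambda\le C\Lambda(Q)$. Proposition 1 completes the proof. ∎

For Corollary 1, the conjugate posterior satisfies $dQ/dP\propto e^{-\|Y-AX\|_F^2/(2\sigma^2)}$. Gaussian integration gives
$$S\widehat R(Q)+2\sigma^2\mathrm{KL}(Q\|P)=\min_A\Big\{\|Y-AX\|_F^2+\sigma^2\|(A-W)V^{-1/2}\|_F^2\Big\}+\sigma^2d\log\det\Big(I+\frac{VXX^\top}{\sigma^2}\Big).$$
Bound the minimum by its value at $A_\star$, use $4\sigma_w^2\le2\sigma^2$, and apply Theorem 3(b). Jensen's inequality gives the statement for the posterior mean. ∎

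### A.6 Proof of Theorem 4

Let $n$ be an integer with $C\nu^2\le n\le S$. Its value is chosen in Step 4.

**Step 1: the system.** Identify $\mathbb R^\nu$ with the polynomials of degree less than $\nu$, under the inner product of $L^2[0,n]$. Let $A_0^\top$ be the shift $\varphi\mapsto\varphi(\cdot+1)$, so that $(A_0-I)^\nu=0$. The $L^2$ Markov inequality (Hille et al., 1937) states that $\|\varphi'\|\le C\nu^2n^{-1}\|\varphi\|$ on this space. The shift is the exponential of differentiation, so $\|A_0\|\le e^{C\nu^2/n}\le2$.

Put $k=\lfloor(\nu+1)/2\rfloor$ and $\ell=n/k^2\ge4$. Define a polynomial $\varphi$ of degree $2(k-1)<\nu$ by
$$\varphi(2n\cos^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^4=\Big(\frac1k\sum_{l=0}^{k-1}\cos\big((k-1-2l)\vartheta\big)\Big)^4.$$
On $[0,2n]$, the first expression gives $0\le\varphi(s)\le\min\{1,2\ell/(2n-s)\}^2$.

On $[2n-\ell,2n]$ we have $k\vartheta\le\pi/(2\sqrt2)$, so $\varphi$ is increasing there and at least $c$. For $s=2n\cosh^2\vartheta$, the cosines become hyperbolic cosines. Their average is increasing and at least $\frac14e^{(k-1)\vartheta/2}$. Also $e^\vartheta\ge1+\sqrt{(s-2n)/(2n)}$. Since $k-1\ge\nu/4$ and $(1+\sqrt{\ell/n})^{2k}\le e^2$, we obtain
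$$\varphi(s+j)\ge c\big(1+\sqrt{(j+1)/n}\big)^{c\nu}\qquad(s\ge2n-\ell,\ j\ge0).\tag{14}$$

**Step 2: an input with small support response and large query response.** Write $\varphi_i=\varphi(\cdot+i)$ and
$$\chi_j=\sum_{i<n}\langle\varphi_i,\varphi_{i+j}\rangle=\int_0^{2n}\mathcal N(s)\varphi(s)\varphi(s+j)\,ds.$$
Here $\mathcal N(s)$ counts the indices $0\le i<n$ with $i\le s\le i+n$. We have $\mathcal N(s)\le2n-s$, and $\mathcal N(s)\ge\ell/4$ on $[2n-\ell,2n-\ell/2]$. The bounds on $\varphi$ give
$$\chi_0\le4\ell^2,\qquad\chi_j\ge c\ell^2\big(1+\sqrt{(j+1)/n}\big)^{c\nu},$$
and, by counting pairs $(i,t)$ in the same way,
$$\sum_{t<n}\sum_{i<t}\|\varphi_i\|^2\le\int_0^{2n}(2n-s)^2\varphi(s)^2\,ds\le11\ell^3.$$

Let $u=\varphi/\sqrt{11\ell^3}$. For the system $A_0$ with $x_0=0$, put $y_t=u^\top x_t$ and $f_t=u^\top A_0^t$. Then $\|T_{n-1}(f)\|_F\le1$.

Define a deterministic input $v$ of unit norm by $v_{S-i}=\varphi_i/\sqrt{\chi_0}$ for $0\le i<n$, and $v_t=0$ otherwise. Let $\bar y$ be the output when $w=v$. Then $\|\bar y_{\rm sup}\|\le1$ and $\bar y_{S+j}=\chi_j/\sqrt{11\ell^3\chi_0}$. Therefore
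$$\frac SK\|\bar y_{\rm qry}\|^2\ge c\,\frac{S\nu^2}n\big(1+\sqrt{K/n}\big)^{c\nu}.\tag{15}$$

**Step 3: the probability of such a response.** Let $D=D_{S-1}$ and $\beta=D+2$. Since $\mathbb Ee^{-\|y_{\rm sup}\|^2/2}=e^{-D/2}$,
$$\mathbb P(\|y_{\rm sup}\|^2\le\beta)\ge e^{-D/2}-e^{-\beta/2}\ge\tfrac12e^{-D/2}.$$
By the symmetry $w\mapsto-w$, the set
$$\Omega_0=\big\{(w_1,\dots,w_S):\|y_{\rm sup}\|^2\le\beta,\ \langle\mathbb E[y_{\rm qry}\mid\mathcal F_S],\bar y_{\rm qry}\rangle\ge0\big\}$$
has probability at least $\frac14e^{-D/2}$. Let $\Omega=\Omega_0+\sqrt\beta\,v$. The Gaussian shift formula and the Cauchy–Schwarz inequality give
$$\mathbb P(\Omega)\ge e^{-\beta}\,\mathbb P(\Omega_0)^2\ge e^{-2D-5}.$$

On $\Omega$ we have $\|y_{\rm sup}\|^2\le4\beta$ and $\langle\mathbb E[y_{\rm qry}\mid\mathcal F_S],\bar y_{\rm qry}\rangle\ge\sqrt\beta\,\|\bar y_{\rm qry}\|^2$. The future noise is symmetric. So, with conditional probability at least $1/2$, we have $\|y_{\rm qry}\|^2\ge\beta\|\bar y_{\rm qry}\|^2$, and hence
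$$\frac{u^\top\widehat\Sigma_{\rm qry}u}{u^\top\widehat\Sigma_{\rm sup}u}\ge\frac S{4K}\|\bar y_{\rm qry}\|^2.\tag{16}$$

**Step 4: the choice of $n$.** We have $D_{n-1}\le\|T_{n-1}(f)\|_F^2\le1$. In particular, $D\le1$ if $n=S$. For any allowed $n$, Lemma 2(iii) forces $(n-1)J<(120\nu)^2$. Lemma 2(ii) then gives $D\le C_1\nu^2S/n$ for an absolute constant $C_1$.

Put $\tau=\log(N/\delta)\ge14$ and
$$n=\min\{S,\lceil4C_1\nu^2S/\tau\rceil\}.$$
Then $D\le\tau/4$, so $\mathbb P(\Omega)\ge4\delta/N$. Also $n$ is within constant factors of $\nu^2S/\Lambda$. Thus $\Lambda\le cS$ ensures $n\ge C\nu^2$. By (15), the right side of (16) is at least $c\Lambda(1+\nu^{-1}\sqrt{\Lambda K/S})^{c\nu}$.

**Step 5: prior and posterior.** Let $A_\star=I_N\otimes A_0$, and let $u_i$ be the copy of $u$ in block $i$. For $M>0$, take $P$ uniform on the $N$ matrices $A_\star+Me_1u_i^\top$. Let $Q$ be the point mass at the first index $i$ whose block realizes $\Omega$, or at $i=1$ if there is none. This rule is a function of the support, and $\mathrm{KL}(Q\|P)=\log N$.

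The blocks are independent, so the selected block satisfies (16) with probability at least $\frac12(1-e^{-4\delta})\ge\frac32\delta$. For the selected index, almost surely,
$$M^{-2}\mathcal E_{\rm qry}(Q)=u_i^\top\widehat\Sigma_{\rm qry}u_i,\qquad M^{-2}\mathcal E_{\rm sup}(Q)=\lim_{M\to\infty}M^{-2}\mathcal B(Q)=u_i^\top\widehat\Sigma_{\rm sup}u_i>0.$$
For a sufficiently large deterministic $M$, we therefore have $\mathcal B(Q)\le2\mathcal E_{\rm sup}(Q)$ outside an event of probability $\delta/4$. The claimed inequality then holds with probability at least $\frac54\delta$. ∎
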